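# Mixtures of Linear Regressions with Adversarial Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture of $k$ linear regressions, each response is a noisy linear function of its covariate, and that function is drawn at random from $k$ unknown ones. The known efficient algorithms need the covariates to be Gaussian or otherwise well spread. For worst-case covariates, even fitting two components is NP-hard. This leaves open whether one can still efficiently learn the conditional law of the response.

We show that one can, for every fixed $k$. Our algorithm learns this law to total variation error $\varepsilon$ in time polynomial in the dimension, in $1/\varepsilon$, and in the logarithm of the magnitudes involved. It needs no separation between components, no lower bound on the mixing weights, and no relation between the noise levels. Its sample complexity has the optimal dependence $\tilde O(1/\varepsilon^2)$ on the accuracy. The covariates may even be chosen by an adaptive adversary, so the result covers switching autoregressions that never become stationary. The main technical ingredient is an interpolation theorem whose degree and error do not depend on the spacing of the nodes.

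## 1 Introduction

### 1.1 Background

Mixtures of linear regressions are a basic model for data that pools several populations or switches between regimes [Qua72, DeV89]. The model is as follows.

1. There are $k$ unknown regressors $w_j\in\mathbb R^d$, with noise levels $\sigma_j>0$ and mixing weights $\pi_j$.
2. Given a covariate $x$, a hidden index $j$ is drawn with probability $\pi_j$, and the response is $\langle w_j,x\rangle$ plus $\mathcal N(0,\sigma_j^2)$ noise. Thus the response has law
$$P_x=\sum_{j=1}^k\pi_j\,\mathcal N(\langle w_j,x\rangle,\sigma_j^2).$$

The model says nothing about where $x$ comes from. When $k=1$ this does not matter, since least squares gives prediction guarantees for any design. For larger $k$ it does not matter statistically either: exponential weights over a net of the parameter space learns to predict on any sequence of covariates. That method takes time exponential in $d$.

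Efficient algorithms, on the other hand, rely heavily on the covariates. Most assume that they are Gaussian [YCS14, LL18, CLS20, DK20]. Others assume independent sub-Gaussian coordinates, a known density, or well-conditioned polynomial features [CYC14, SJA16, CL13]. These conditions can fail for categorical features, for adaptively collected data, and for time series. Some condition is unavoidable if we insist on finding regressors, because Yi, Caramanis and Sanghavi [YCS14] showed that this is NP-hard already for $k=2$. But one can predict responses without finding regressors.

*Can mixtures of linear regressions be learned in polynomial time with no distributional assumption on the covariates?*

We are not aware of a previous answer even for $k=2$. We give a positive answer for every fixed $k$.

### 1.2 Our Results

**The Protocol.** We work online. In each of $T$ rounds an adversary picks $x_t$, possibly using everything that has happened so far. The learner either forecasts a distribution $\hat P_t$ or abstains. It then sees $y_t\sim P_{x_t}$. We assume only that $\|x_t\|,\|w_j\|,\sigma_j$ and $1/\sigma_j$ are at most a known number $R$.

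**The Objective.** Every forecast should be within total variation distance $\varepsilon$ of $P_{x_t}$, and abstentions should be rare. This is the "knows what it knows" criterion of Li, Littman and Walsh [LLW08]. It implies the usual guarantee for independent samples.

We allow only polylogarithmic dependence on $R$. This is what polynomial time requires, since $\log R$ is the number of bits in the quantities involved. It also matters in applications. If $x_t$ records the recent past of a process with a unit root, then $R$ grows polynomially with $T$, and a bound polynomial in $R$ can be vacuous.

**Main Results.** Write $L=\lceil\log_2(dRT/\beta)\rceil$, where $\beta$ is the failure probability.

**Theorem 1.1** (Informal, see Theorem 4.1). *For every fixed $k$ there is an algorithm running in time $\mathrm{poly}(d,1/\varepsilon,L)$ per round such that, with high probability, all of its forecasts have total variation error at most $\varepsilon$, and it abstains at most $\mathrm{poly}(d,L)/\varepsilon^2$ times.*

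The factor $1/\varepsilon^2$ is needed even to learn the mean of one Gaussian. Each forecast is a mixture of $k$ Gaussians, but its means are not linear functions of $x_t$. This cannot be avoided unless $\mathsf{NP}=\mathsf{RP}$ (Appendix A).

Theorem 1.1 has two consequences, which we prove in Section 6. For independent covariates from any distribution on the ball of radius $R$, $\mathrm{poly}(d,\log(R/\varepsilon))/\varepsilon^2$ samples suffice. For a mixture autoregressive process [WL00] of polynomial growth, observed along one trajectory, the total squared error over $T$ steps is polylogarithmic in $T$.

The exponent of $d$ in Theorem 1.1 is $2^{O(k)}$, and we do not know whether this is necessary. In the balanced case we can do much better.

**Theorem 1.2** (Informal, see Theorem 5.1). *If the weights are equal and the components share a known noise level, then $\tilde O(d^{2k}/\varepsilon^2+d^{3k})$ abstentions suffice.*

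### 1.3 Further Related Work

**Gaussian Covariates.** For Gaussian covariates the main question has been the dependence on $k$, which was reduced from exponential [LL18] to subexponential [CLS20] to quasipolynomial [DK20]. A recent preprint [MLR26] gives a polynomial-time algorithm which, as far as we can tell, also uses Gaussian covariates. These algorithms scale far better with $k$ than ours does. Our contribution is to remove the assumption on the covariates.

**Other Designs.** The closest work is that of Chaganty and Liang [CL13], who regress powers of the response on polynomial features of $x$ and decompose the resulting tensors. We use their observation that polynomial statistics of the mixture are linear in a lifted parameter. Their guarantee requires linearly independent regressors and a nondegenerate lifted design, and it depends polynomially on norms and condition numbers.

Jiang and Guntuboyina [JG21] prove prediction guarantees for the nonparametric maximum likelihood estimator, without a running time polynomial in $d$. Pal, Mazumdar, Sen and Ghosh [PMSG22] study the different task of predicting a list of responses. The product polynomial in Section 5 was used for noiseless switched systems by Vidal, Soatto, Ma and Sastry [VSMS03].

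**Mixtures of Gaussians.** Robust identifiability of Gaussian mixtures is known in several forms [KMV10, MV10, LM21, BDJ+22]. We need a form that is linear in the mixing weight, and we prove it with the differential operators of Liu and Moitra [LM21]. Passing a coarse but reliable estimate to a finer procedure is also a familiar device. It appears in the recursion of Moitra and Valiant [MV10] and in the confidence bands of Chen, Koehler, Moitra and Yau [CKMY22].

**Roadmap.** Section 2 explains the ideas and Section 3 collects standard tools. Sections 4 and 5 prove Theorems 1.1 and 1.2. Section 6 removes abstentions and gives the applications. Appendix A shows why the learner has to be improper.

## 2 Technical Overview

Fix a covariate $x$ and write $u_j=\langle w_j,x\rangle$. Let $\Phi$ be the standard normal distribution function.

**Moments See Only One Scale.** For a polynomial $q$ of degree $m$, the quantity $\sum_j\pi_jq(u_j)$ is a known linear function of an unknown vector with $O(d^m)$ entries. So we can learn the moments of $P_x$ by linear regression. Now suppose one mean is at distance $R$ from the others, which are at constant distance from each other. The sampling noise in the moments is then governed by $R$, and it hides the fine structure until we have polynomially many samples in $R$. Moreover, which components are close together changes with $x$.

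**Linearizing Near a Short List.** We would prefer to regress the bounded label $\mathbf 1\{y\le\tau\}$. Its mean is $\sum_j\pi_j\Phi((\tau-u_j)/\sigma_j)$, which is not a polynomial statistic. But suppose we knew a list $S$ of $k$ numbers such that every $u_j$ is very close to $S$. We could then replace $\Phi$ by a polynomial that is accurate only near $S$. We would not need to know which component is near which element of the list.

**Key Complication: Interpolation across Scales.** Ordinary interpolation is too unstable for this. For example, the Lagrange polynomial of the node $0$ in $\{0,1,2,R\}$ has slope about $R/2$ in absolute value at $R$. We add zeros of high order at distant nodes, with multiplicities that triple as we move outward. Each new zero pays for the growth caused by all earlier ones. The resulting degree and error bound are independent of the positions of the nodes.

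**Getting the List from a Blurrier Problem.** Adding $\mathcal N(0,H^2)$ noise to the response gives another mixture of linear regressions. For very large $H$ it is trivial to forecast. An accurate forecast at level $H$ has a mean near every significant $u_j$, so it provides the list needed to learn at level $H/2$. After logarithmically many levels the added noise is negligible.

**Why Errors Do Not Accumulate.** A forecast with error $\delta$ locates a component of weight $\pi$ to relative accuracy $(\delta/\pi)^{1/A}$, where $A$ depends only on $k$. We interpolate to order $2A$, so this component contributes a linearization error of order $\delta^2/\pi$. This is much smaller than $\delta$ when $\pi\gg\delta$. Components with $\pi\ll\delta$ can be ignored. So, unless some weight is comparable to $\delta$, regression brings the error at the next level back to $\delta$. We try $2k+1$ widely spaced values of $\delta$ and take a majority vote.

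## 3 Preliminaries

We write $a\lesssim b$ or $a=O_k(b)$ if $a\le Cb$ for a constant $C$ depending only on $k$, and "bounded" means $O_k(1)$. The *width* of a Gaussian is its standard deviation. A *$k$-mixture* is a mixture of $k$ univariate Gaussians, not necessarily distinct. We write $F_P$ for the distribution function of $P$. Running times count real arithmetic operations and evaluations of $\exp$ and $\Phi$.

### 3.1 Generative Model

The learner knows $k,d$, numbers $R,T\ge2$, and $\varepsilon,\beta\in(0,1/2]$. The parameters satisfy $\|w_j\|\le R$ and $1/R\le\sigma_j\le R$, and $\pi$ is an arbitrary probability vector. In round $t$ the covariate satisfies $\|x_t\|\le R$. Conditionally on $x_t$ and the past, $y_t$ has law $P_{x_t}$. In particular $|u_j|\le R^2$.

### 3.2 Gaussian and Interpolation Basics

We use the elementary bounds
$$\mathrm{TV}\big(\mathcal N(u,h^2),\mathcal N(u',h^2)\big)\le\frac{|u-u'|}{2h},\qquad \mathrm{TV}\big(\mathcal N(u,h^2),\mathcal N(u,h'^2)\big)\le\frac{h'}{h}-1\quad(h'\ge h).\tag{1}$$

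**Fact 3.1.** *Any two $k$-mixtures satisfy $\mathrm{TV}(P,P')\le4k\sup_\tau|F_P(\tau)-F_{P'}(\tau)|$.*

*Proof.* A nonzero linear combination of $n$ Gaussian densities with distinct variances has at most $2n-2$ zeros [KMV10]. By perturbing the variances, any combination has at most $2n-2$ sign changes. So, up to a null set, the density of $P$ exceeds that of $P'$ on a union of at most $2k$ intervals. ∎

**Fact 3.2.** *Any set of $n\le2k$ reals can be split into groups, for some $2\le\rho\lesssim1$, so that distances within a group are at most $\rho$ and distances between groups exceed $10\rho$.*

*Proof.* For some $\rho=2\cdot10^i$ with $0\le i\le n^2$, no pairwise distance lies in $(\rho,10\rho]$. Being within distance $\rho$ is then an equivalence relation. ∎

**Fact 3.3.** *Let $D\lesssim1$ and $2\le\rho\lesssim1$. Let $f$ be analytic and bounded on the disc $|z-a|\le3\rho$. The polynomial of degree less than $D$ that interpolates $f$ at $D$ nodes in $|z-a|\le\rho$, counted with multiplicity, has bounded coefficients in powers of $z-a$.*

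*Proof.* Let $\omega$ be the monic polynomial whose roots are the nodes. By Hermite's formula the interpolant is
$$\frac1{2\pi i}\oint_{|\zeta-a|=3\rho}\frac{f(\zeta)}{\omega(\zeta)}\cdot\frac{\omega(\zeta)-\omega(z)}{\zeta-z}\,d\zeta,$$
and $|\omega|\ge1$ on the contour. ∎

The next lemma lets us avoid guessing the noise levels. Put $U=R^2T$.

**Lemma 3.4.** *There is an explicit set $\mathcal G\subset[1/(2R),4U]$ of size $O(L^2)$ with the following property. For every $h\in[1/R,2U]$ there are coefficients $\lambda_g(h)$, supported on $g\in\mathcal G\cap[h/2,2h]$, such that $\sum_g|\lambda_g(h)|=O(L)$ and*
$$\Big|\Phi(v/h)-\sum_g\lambda_g(h)\Phi(v/g)\Big|\le T^{-2}\qquad\text{for all }v\in\mathbb R.$$

*Proof.* We use two standard properties of interpolation at $n+1$ Chebyshev points [Tre13, Theorems 8.2 and 15.2]. Its Lebesgue constant is $O(\log n)$. Its error is at most $4B2^{-n}$ for a function analytic and at most $B$ in modulus on the Bernstein ellipse of parameter $2$.

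For the interval $[1,2]$ that ellipse lies in the sector $|\arg h|\le\pi/6$. Integrating $\Phi'$ along a ray shows that $|\Phi(v/h)|\le2$ there, for every real $v$. Take $n=2L+3$, and let $\mathcal G$ consist of the Chebyshev points of all intervals $[2^a,2^{a+1}]$, $a\in\mathbb Z$, that meet $[1/R,2U]$. ∎

### 3.3 Regression with Abstention

We use a version of the online regression of Strehl and Littman [SL07] that tolerates a small bias. It receives at most $T$ training pairs $(\phi_s,Y_s)\in\mathbb R^N\times[0,1]$ with $\|\phi_s\|\le B$. Each $\phi_s$ is chosen before $Y_s$ is drawn. Let $\bar Y_s$ be the conditional mean of $Y_s$, and set
$$V=B^{-2}\,\mathrm{Id}+\sum_s\phi_s\phi_s^\top,\qquad\hat\theta=V^{-1}\sum_sY_s\phi_s,\qquad\Lambda=N\log(1+TB^4)+2\log(1/\beta'),$$
where $\beta'\le1/2$. For $\delta\le1$, call a vector $\phi$ *known* if $\phi^\top V^{-1}\phi\le\delta^2/(16\Lambda)$.

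**Lemma 3.5.** *Suppose that a pair is added only when its vector is not yet known. Then at most $32\Lambda^2/\delta^2$ pairs are added. Moreover, with probability $1-\beta'$ the following holds at all times. If $\|\theta\|\le B$ and $|\bar Y_s-\langle\theta,\phi_s\rangle|\le\gamma$ for all pairs so far, then every known $\phi$ satisfies*
$$|\langle\hat\theta-\theta,\phi\rangle|\le\delta/2+\gamma\sqrt{2\Lambda}.$$

*Proof.* Each new pair increases $\log\det(B^2V)$ by at least $\log(1+\delta^2/(16\Lambda))\ge\delta^2/(32\Lambda)$. This quantity starts at $0$ and never exceeds $N\log(1+TB^4)$. So the number of pairs is $n\le32\Lambda^2/\delta^2$. Next,
$$V(\hat\theta-\theta)=-B^{-2}\theta+\sum_s(Y_s-\bar Y_s)\phi_s+\sum_s(\bar Y_s-\langle\theta,\phi_s\rangle)\phi_s.$$
In the norm defined by $V^{-1}$, the first term is at most $1$ and the third is at most $\gamma\sqrt n$. For the second we use the self-normalized inequality of [APS11, Theorem 1]. For labels in $[0,1]$, it says that with probability $1-\beta'$ the squared norm is at all times at most $\frac14(\log\det(B^2V)+2\log(1/\beta'))\le\Lambda/4$. Cauchy–Schwarz now bounds the error by $\frac{\delta}{4\sqrt\Lambda}(1+\frac12\sqrt\Lambda+\gamma\sqrt n)$. ∎

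## 4 Polynomial Time for General Mixtures

This section proves our main theorem.

**Theorem 4.1.** *There is an algorithm and a number $M=O_k\big(d^{\,2^{O(k)}}L^{O(k)}\big)$ with the following guarantee in the model of Section 3.1. The algorithm abstains at most $M/\varepsilon^2$ times and takes time $(M/\varepsilon)^{O(k)}$ per round. With probability at least $1-\beta$, each of its forecasts is a $k$-mixture with $\mathrm{TV}(\hat P_t,P_{x_t})\le\varepsilon$.*

Throughout, $A=36^k$ and $m=2Ak\cdot3^{k-1}$. We begin with two lemmas in one variable.

### 4.1 Locating the Components

**Lemma 4.2.** *Let $P,P'$ be $k$-mixtures and let $S$ be the set of means of $P'$. If $P$ has a component $\mathcal N(u,h^2)$ of weight $\pi$, then*
$$\pi\cdot\min\{1,\mathrm{dist}(u,S)/h\}^A\lesssim\mathrm{TV}(P,P').$$

The proof removes the other components with first-order differential operators. We first check that these operators cannot shrink a polynomial too much. Here $\|p\|$ is the Euclidean norm of the coefficients of $p$.

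**Lemma 4.3.** *Let $a\in[-1,1]$, $b\in\mathbb R$ and $r=\min\{1,\max(|a|,|b|)\}$. Let $\mathcal L=(\partial_z-az-b)/(1+|b|)$. Every polynomial $p$ of degree at most $D\lesssim1$ satisfies $\|\mathcal Lp\|\gtrsim r^{D+2}\|p\|$.*

*Proof.* An operator $c\,\partial_z-a'z-b'$ with $(a',b')\ne0$ is injective on polynomials, as one sees from the leading coefficient. So any compact family of such operators is uniformly bounded below on polynomials of degree at most $D$. If $|b|>1$, then $\mathcal L$ lies in the family with $|c|,|a'|\le1$ and $\frac12\le|b'|\le1$, and we are done.

Otherwise we may assume $r>0$. Put $\lambda=\max(|a|^{1/2},|b|)\in[r,1]$, $q=p'-(az+b)p$ and $\tilde p(z)=p(z/\lambda)$. Then
$$q(z/\lambda)=\lambda\big(\tilde p'-(a\lambda^{-2}z+b\lambda^{-1})\tilde p\big).$$
The operator in parentheses lies in the compact family with $c=1$ and $\max(|a'|,|b'|)=1$. Hence
$$\lambda^{-D-1}\|q\|\ge\|q(\cdot/\lambda)\|\gtrsim\lambda\|\tilde p\|\ge\lambda\|p\|.\qquad∎$$

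*Proof of Lemma 4.2.* By an affine change of variable, assume that the component is $\mathcal N(0,1)$. Let $\eta=\mathrm{TV}(P,P')$ and $\Delta=\min\{1,\mathrm{dist}(0,S)\}$. We may assume $\Delta>0$.

*Step 1: a transform.* For $Y\sim\mathcal N(v,s^2)$ and complex $z$,
$$\mathbb E\,e^{zY-Y^2/2}=\frac1{\sqrt{1+s^2}}\exp\Big(\frac{s^2z^2+2vz-v^2}{2(1+s^2)}\Big).\tag{2}$$
List the $n=2k$ components of $P$ and $P'$ as $\mathcal N(v_i,s_i^2)$. Then
$$W(z):=e^{-z^2/4}\int e^{zy-y^2/2}\,d(P-P')(y)=\sum_{i=1}^nc_ie_i(z),\qquad e_i(z)=e^{a_iz^2/2+b_iz},$$
where $a_i=\frac{s_i^2}{1+s_i^2}-\frac12$ and $b_i=\frac{v_i}{1+s_i^2}$. Components of $P$ have $c_i\ge0$. The integrand is bounded for $|z|\le2$, so $|W|\lesssim\eta$ on that disc.

Define $r_i$ and $\mathcal L_i$ from $(a_i,b_i)$ as in Lemma 4.3. Order the components so that $r_1\ge\dots\ge r_n$, with our component last. It has $r_n=0$, $e_n=1$ and $c_n=\pi/\sqrt2$.

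Every component of $P'$ has $r_i\ge\Delta/4$. Indeed, if $s_i^2\le3$ then $|b_i|\ge\Delta/4$, and otherwise $a_i\ge1/4$. Let $\ell_0<n$ be the last index of a component of $P'$.

*Step 2: removing the first $\ell$ components.* For $\ell_0\le\ell<n$, let
$$\mathcal D=\mathcal L_1^{2^{\ell-1}}\cdots\mathcal L_{\ell-1}^{2}\mathcal L_\ell,\qquad E_\ell=\prod_{i\le\ell}r_i^{2\cdot4^{\ell-i}}.$$
The operator $\mathcal L_i$ maps a polynomial multiple of $e_j$ to another such multiple. It raises the degree by at most one, and when $i=j$ it differentiates the polynomial, up to a constant factor. The block $\mathcal L_i^{2^{\ell-i}}$ is applied after $2^{\ell-i}-1$ other factors. Therefore $\mathcal De_i=0$ for all $i\le\ell$.

Now apply $\mathcal D$ to the constant $1$. Each factor in the $i$th block acts on a polynomial of degree at most $2^{\ell-i+1}-2$. Lemma 4.3 gives $\|\mathcal D1\|\gtrsim E_\ell$. By Parseval's identity there is a $z_0$ on the unit circle with $|\mathcal D1(z_0)|\gtrsim E_\ell$.

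*Step 3: the remaining components do not cancel.* The operator $\mathcal D$ has bounded order and bounded coefficients. By Cauchy's estimates, $|\mathcal Df(z_0)|\lesssim\sup_{|z|\le2}|f|$ for entire $f$. If $r_i<1$, then $|e_i-1|\lesssim r_i$ on this disc. So there is a constant $\kappa\in(0,1)$, depending only on $k$, such that the condition
$$r_{\ell+1}\le\kappa E_\ell\tag{3}$$
implies $|\mathcal De_i(z_0)-\mathcal D1(z_0)|\le\frac12|\mathcal D1(z_0)|$ for all $i>\ell$. These components all belong to $P$, so $c_i\ge0$. Thus (3) implies
$$\eta\gtrsim|\mathcal DW(z_0)|\ge\tfrac12|\mathcal D1(z_0)|\sum_{i>\ell}c_i\gtrsim\pi E_\ell.$$

*Step 4: choosing $\ell$.* Take the first $\ell\ge\ell_0$ that satisfies (3). It exists because $r_n=0$. We have $E_{\ell_0}\ge(\Delta/4)^{4^{\ell_0}}$. For $\ell_0\le i<\ell$, the failure of (3) gives $E_{i+1}=E_i^4r_{i+1}^2\gtrsim E_i^6$. Hence $E_\ell\gtrsim\Delta^{6^\ell}\ge\Delta^A$. ∎

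### 4.2 Interpolation across Scales

**Lemma 4.4.** *Let $S$ be a nonempty set of at most $k$ reals, let $\tau\in\mathbb R$, and let $g>0$. One can compute a real polynomial $q_{\tau,g}$ of degree at most $m$ such that*
$$\Big|q_{\tau,g}(u)-\Phi\Big(\frac{\tau-u}g\Big)\Big|\lesssim\Big(\frac{\mathrm{dist}(u,S)}g\Big)^{2A}\qquad\text{whenever }\mathrm{dist}(u,S)\le g.$$

*Proof.* Rescale so that $g=1$, and put $f(z)=\Phi(\tau-z)$ and $D=2Ak$. Uniformly in $\tau$, we have $|f(z)|\le1+|\mathrm{Im}\,z|\,e^{(\mathrm{Im}\,z)^2/2}$.

Split $S$ into groups by Fact 3.2. For a group $G$, fix $a\in G$. Let $d_1\le\dots\le d_p$ be the distances from $a$ to the points of $S\setminus G$, so that $p<k$ and every $d_j>10\rho$. Define
$$e_G(z)=\prod_{j=1}^p\Big(1-\frac{(z-a)^2}{d_j^2}\Big)^{D\,3^{j-1}}.$$
Both $e_G$ and $1/e_G$ are bounded on $|z-a|\le3\rho$. Let $r_G$ interpolate $f/e_G$ with multiplicity $2A$ at each point of $G$. It has degree less than $D$. By Fact 3.3, its coefficients in powers of $z-a$ are bounded.

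Set $q=\sum_Ge_Gr_G$. Each summand has degree less than $D(3^p-1)+D\le m$. Since $e_G$ vanishes to order at least $2A$ on $S\setminus G$, the difference $q-f$ vanishes to order $2A$ at every point of $S$.

We claim that each $e_Gr_G$ is bounded on the disc $|z-c|\le2$, for every $c\in S$. This is immediate for $c\in G$. Otherwise $|c-a|=d_j$ for some $j$. On the disc, $|1-(z-a)^2/d_i^2|$ is then at most $d_j^2$ for $i<j$, at most $5/d_j$ for $i=j$, and at most $3$ for $i>j$. Because
$$2\sum_{i<j}3^{i-1}-3^{j-1}=-1,$$
we get $|e_G(z)|\lesssim d_j^{-D}$. We also have $|r_G(z)|\lesssim d_j^D$, which proves the claim.

So $q-f$ is bounded on each disc and has a zero of order $2A$ at its center. The Schwarz lemma finishes the proof. ∎

### 4.3 The Algorithm

**Levels.** Let $H_i=2^{-i}U$ for $0\le i\le I=\lceil2\log_2U\rceil$, and note that $I=O(L)$. Let $P_x^i=P_x*\mathcal N(0,H_i^2)$. By (1) and convexity,
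$$\mathrm{TV}\big(P_x^0,\mathcal N(0,U^2)\big)\le1/T,\qquad\mathrm{TV}(P_x^I,P_x)\le1/T.\tag{4}$$
For $y\sim P_x$, the label $\Phi((\tau-y)/H_i)$ lies in $[0,1]$ and has mean $F_{P_x^i}(\tau)$.

**Features.** Let $\psi(w)$ be the vector of monomials of degree at most $m$ in $w$. Given $x$, a list $S\subset[-R^2,R^2]$ and a threshold $\tau$, define $\phi(\tau)=(\phi_g(\tau))_{g\in\mathcal G}$ by the identity
$$\langle\phi_g(\tau),\psi(w)\rangle=q_{\tau,g}(\langle w,x\rangle)\qquad\text{for all }w.$$
The dimension of $\phi(\tau)$ is $N=|\mathcal G|\binom{d+m}m$.

For $c\in S$, the polynomial $q_{\tau,g}$ is bounded on $[c-g,c+g]$, where $|c|\le R^2$ and $g\ge1/(2R)$. Its coefficients are therefore at most $R^{O_k(1)}$. So we can fix $B=2^{O_k(L)}$ that exceeds every $\|\phi(\tau)\|$, as well as the norm of the vector in (5) below.

Define $\Lambda\lesssim d^mL^3$ as in Section 3.3, with $\beta'=\beta/((2k+1)I)$. Let $\Gamma$ be the least power of two above $C_*L\sqrt\Lambda$, where $C_*$ is a large enough constant depending on $k$.

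**Thresholds and candidates.** The basic procedure has an accuracy parameter $\delta\le1$, which is a power of two. Given $S$, its thresholds are
$$\mathcal T=\{c+g\delta a:\ c\in S,\ g\in\mathcal G,\ a\in\mathbb Z,\ |a|\le4/\delta^2\}.$$
A *candidate* is a $k$-mixture whose weights are multiples of $\delta/k$, whose widths are powers of $1+\delta$ in $[1/R,4U]$, and whose means are thresholds clipped to $[-R^2,R^2]$.

> **Algorithm 1: Zoom($\delta$).** Keep one regression from Section 3.3 for each level $i=1,\dots,I$, with estimate $\hat\theta_i$. On receiving $x_t$:
>
> 1. Set $\hat P^0=\mathcal N(0,U^2)$.
> 2. For $i=1,\dots,I$, let $S$ be the set of means of $\hat P^{i-1}$, and form $\mathcal T$ and the features $\phi(\tau)$.
>    - If some $\phi(\tau)$ with $\tau\in\mathcal T$ is not known to regression $i$, fix one and abstain. When $y_t$ arrives, add the pair $\big(\phi(\tau),\Phi((\tau-y_t)/H_i)\big)$ to regression $i$ and end the round.
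>    - Otherwise let $\hat P^i$ be a candidate $P$ minimizing $\max_{\tau\in\mathcal T}|F_P(\tau)-\langle\hat\theta_i,\phi(\tau)\rangle|$.
> 3. Forecast $\hat P^I$.

### 4.4 From One Level to the Next

Call $\delta$ *admissible* if no mixing weight lies in $(\delta/\Gamma,\Gamma\delta)$. In that case each component is either *heavy*, with $\pi_j\ge\Gamma\delta$, or *light*, with $\pi_j\le\delta/\Gamma$. Since $\Gamma>k$, at least one is heavy.

In this subsection we assume that $\delta$ is admissible, that $\delta\ge1/T$, and that $\Gamma\le T$. Fix a level $i\ge1$ and write $h_j=(\sigma_j^2+H_i^2)^{1/2}\in[1/R,2U]$. Define
$$\theta_i=\Big(\sum_{j\text{ heavy}}\pi_j\lambda_g(h_j)\,\psi(w_j)\Big)_{g\in\mathcal G}.\tag{5}$$
This vector depends on neither $x$ nor $S$, so it is the same in every round.

**Lemma 4.5.** *Suppose $\mathrm{TV}(\hat P^{i-1},P_x^{i-1})\le32k\delta$. Then $\mathrm{dist}(u_j,S)\le h_j/2$ for every heavy $j$, and for every $\tau$,*
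$$|\langle\theta_i,\phi(\tau)\rangle-F_{P_x^i}(\tau)|\lesssim L\delta/\Gamma.$$

*Proof.* Component $j$ has width at most $2h_j$ at level $i-1$. Put $\Delta_j=\min\{1,\mathrm{dist}(u_j,S)/(2h_j)\}$. Lemma 4.2 gives $\pi_j\Delta_j^A\lesssim\delta$. For heavy $j$ it follows that $\Delta_j^A\lesssim1/\Gamma$, so $\Delta_j\le1/4$ when $C_*$ is large. This is the first claim.

Now let $j$ be heavy and $g\in[h_j/2,2h_j]$. Then $\mathrm{dist}(u_j,S)/g\le4\Delta_j\le1$, and Lemma 4.4 gives
$$\pi_j\Big|q_{\tau,g}(u_j)-\Phi\Big(\frac{\tau-u_j}g\Big)\Big|\lesssim(\pi_j\Delta_j^A)\,\Delta_j^A\lesssim\frac\delta\Gamma.$$
By construction,
$$\langle\theta_i,\phi(\tau)\rangle=\sum_{j\text{ heavy}}\pi_j\sum_g\lambda_g(h_j)\,q_{\tau,g}(u_j).$$
By Lemma 3.4, this is within $O_k(L\delta/\Gamma)+T^{-2}$ of $\sum_{j\text{ heavy}}\pi_j\Phi((\tau-u_j)/h_j)$. Finally, $T^{-2}\le\delta/\Gamma$, and the light components contribute at most $k\delta/\Gamma$ to $F_{P_x^i}(\tau)$. ∎

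**Lemma 4.6.** *Suppose $\mathrm{dist}(u_j,S)\le h_j/2$ for every heavy $j$, and $|\langle\hat\theta_i,\phi(\tau)\rangle-F_{P_x^i}(\tau)|\le\delta$ for every $\tau\in\mathcal T$. Then $\mathrm{TV}(\hat P^i,P_x^i)\le32k\delta$.*

*Proof.* For heavy $j$, take the nearest $c\in S$ and any $g\in\mathcal G\cap[h_j/2,2h_j]$. The thresholds built from $c$ and $g$ have spacing at most $2h_j\delta$, and they span the interval $u_j\pm h_j/\delta$. So component $j$ gives mass at most $\delta$ to each interval of $\mathbb R\setminus\mathcal T$, including the two unbounded ones. After adding the light components, each such interval has $P_x^i$-mass at most $2\delta$.

Some candidate is within total variation distance $4\delta$ of $P_x^i$. To obtain one, move the light components onto a heavy one, and then round the weights, the means and the widths. Each of these four steps costs at most $\delta$, where the last two use (1).

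The minimizer $\hat P^i$ is therefore within $5\delta$ of the estimates on $\mathcal T$, and within $6\delta$ of $F_{P_x^i}$ there. By monotonicity, $|F_{\hat P^i}-F_{P_x^i}|\le8\delta$ everywhere. Now apply Fact 3.1. ∎

**Lemma 4.7.** *With probability at least $1-I\beta'$, every forecast of Zoom($\delta$) is within total variation distance $33k\delta$ of $P_{x_t}$.*

*Proof.* Each training vector is selected before $y_t$ is drawn, so Lemma 3.5 applies. Suppose its event holds for all $I$ regressions. We show by induction on $i$ that $\mathrm{TV}(\hat P^i,P_{x_t}^i)\le32k\delta$ in every round in which $\hat P^i$ is computed. For $i=0$ this follows from (4).

Assume the claim for $i-1$. By Lemma 4.5, every vector on which regression $i$ is trained or evaluated has bias at most $\gamma\lesssim L\delta/\Gamma$ with respect to $\theta_i$. For large $C_*$ we have $\gamma(1+\sqrt{2\Lambda})\le\delta/2$. By Lemma 3.5, the estimate at each known threshold is then within $\delta$ of $F_{P_{x_t}^i}(\tau)$. Lemma 4.6 completes the induction. The lemma follows from the case $i=I$ and (4). ∎

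### 4.5 Putting Everything Together

*Proof of Theorem 4.1.* Let $\delta_0$ be the largest power of two below $\varepsilon/(200k)$, and let $\delta_a=\delta_0\Gamma^{-2a}$ for $0\le a\le2k$. Set
$$M=32(2k+1)I\Lambda^2(\varepsilon/\delta_{2k})^2\lesssim L\Lambda^2\Gamma^{8k}\lesssim d^{O(km)}L^{O(k)}.$$
If $\delta_{2k}<1/T$, then $M/\varepsilon^2>T$ and we may abstain in every round. Otherwise every $\delta_a\ge1/T$, and also $\Gamma\le T$.

Run Zoom($\delta_a$) for all $a$ in parallel, and abstain if any copy does. Each abstention adds a pair to some regression. The counting bound in Lemma 3.5 does not require admissibility, so there are at most $M/\varepsilon^2$ abstentions.

The intervals $(\delta_a/\Gamma,\Gamma\delta_a)$ are disjoint, so at least $k+1$ of the copies are admissible. By Lemma 4.7, with probability $1-\beta$ all their forecasts have error at most $\varepsilon/6$.

When no copy abstains, compute the pairwise total variation distances between the $2k+1$ forecasts to accuracy $\varepsilon/6$. Output the forecast whose $(k+1)$st smallest distance is least, counting its distance to itself. For an admissible copy this computed value is at most $\varepsilon/2$. So the output is within $2\varepsilon/3$ of $k+1$ forecasts. At least one of them is admissible, and hence the output has error at most $\varepsilon$.

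As for the running time, each level uses $O_k(L^2/\delta^2)$ thresholds, $O_k((L/\delta)^{O(k)})$ candidates, and linear algebra in dimension $N$. The distances in the vote can be computed on fine quantile grids of the components. The total is $(M/\varepsilon)^{O(k)}$ per round, after enlarging the constant in $M$. ∎

**Remark 4.8** (Misspecification). The theorem still holds if the conditional law of $y_t$ is only within total variation distance $\varepsilon/M$ of $P_{x_t}$. This changes the mean of each label by at most $\varepsilon/M\le\delta_{2k}/\Gamma$, which is absorbed into $\gamma$.

## 5 Achieving $d^{O(k)}$ Abstentions for Balanced Mixtures

The exponential degree in Section 4 came from approximating each component's contribution separately. When the components are interchangeable, we can instead linearize in the coefficients of $Q(z)=\prod_j(z-u_j)$, which have degree at most $k$ in $x$.

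**Theorem 5.1.** *Suppose that $\pi_j=1/k$ and $\sigma_j=\sigma$ for all $j$, with $\sigma$ known. Then the accuracy guarantee of Theorem 4.1 can be achieved with $O_k\big(L^4(d^{2k}/\varepsilon^2+d^{3k})\big)$ abstentions, in time $O_k\big((d^kL/\varepsilon)^{O(k)}\big)$ per round.*

The point is that total variation controls $Q$ linearly, even though it controls the individual roots only through a fractional power.

**Lemma 5.2.** *Let $P$ and $\hat P$ be $k$-mixtures with equal weights, common width $h$, and means $u_j$ and $c_j$ respectively. Let $\hat Q(z)=\prod_j(z-c_j)$. If $\eta=\mathrm{TV}(P,\hat P)$ is below a constant depending on $k$, then*
$$|Q(z)/\hat Q(z)-1|\lesssim\eta\qquad\text{whenever }|\mathrm{Im}\,z|\ge h.$$

*Proof.* Rescale so that $h=1$. Let $\mu$ be the signed measure with mass $1/k$ at each $u_j$ and $-1/k$ at each $c_j$. Split these points into groups by Fact 3.2. Fix a group $G$, and translate so that $0\in G$.

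By (2), $|\int e^{uz/2-u^2/4}\,d\mu(u)|\lesssim\eta$ for $|z|\le1$. By Cauchy's estimates,
$$\Big|\int p(u)e^{-u^2/4}\,d\mu(u)\Big|\lesssim\eta$$
for every polynomial $p$ of degree less than $2k$ with bounded coefficients.

Let $e(u)=\prod_{c\notin G}(1-u/c)$, where $c$ runs over the points in the other groups. For $0\le l\le k$, let $r$ interpolate $u^le^{u^2/4}/e(u)$ on $G$. By Fact 3.3 we may take $p=er$. Then $p(u)e^{-u^2/4}$ equals $u^l$ on $G$ and vanishes at the other points. Hence $|\int_Gu^l\,d\mu|\lesssim\eta$.

For small $\eta$, the case $l=0$ shows that $G$ contains the same number $n$ of the $u_j$ as of the $c_j$. Let $Q_G$ and $\hat Q_G$ be the corresponding factors of $Q$ and $\hat Q$. By Newton's identities, their coefficients differ by $O_k(\eta)$. Also $|\hat Q_G(z)|\gtrsim(1+|z|)^n$ when $|\mathrm{Im}\,z|\ge1$. Thus $Q_G/\hat Q_G=1+O_k(\eta)$ there. Multiply over the groups. ∎

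*Proof of Theorem 5.1.* All components at level $i$ now have the known width $h=(\sigma^2+H_i^2)^{1/2}$. We run one copy of Zoom with $\mathcal G=\{h\}$ at that level, and we allow only candidates with equal weights and width $h$. The initial forecast is $\mathcal N(0,\sigma^2+U^2)$, which has error at most $1/T$ by (1). It remains to supply new features.

Suppose the forecast at level $i-1$ has error at most $32k\delta$. Let its means be $c_j$ and its width be $h'\in[h,2h]$. Put $f(z)=\Phi((\tau-z)/h)$, and let $\mathcal C$ be the positively oriented boundary of the strip $|\mathrm{Im}\,z|<h'$. For small $\delta$, Lemma 5.2 gives $Q/\hat Q=1+O_k(\delta)$ on $\mathcal C$, so the principal logarithm is defined there. The residue theorem and integration by parts give
$$\sum_jf(u_j)-\sum_jf(c_j)=\frac1{2\pi i}\int_{\mathcal C}f\,\Big(\frac{Q'}Q-\frac{\hat Q'}{\hat Q}\Big)dz=-\frac1{2\pi i}\int_{\mathcal C}f'\log\frac Q{\hat Q}\,dz.$$
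There are no contributions from infinity, since $f$ is bounded on the strip, $Q'/Q-\hat Q'/\hat Q=O(|z|^{-2})$, and $Q/\hat Q\to1$. As $\int_{\mathcal C}|f'|\,|dz|\le2e^2$, we conclude that
$$F_{P_x^i}(\tau)=\frac1k\sum_jf(c_j)-\frac1{2\pi ik}\int_{\mathcal C}f'\,\Big(\frac Q{\hat Q}-1\Big)dz+O_k(\delta^2).\tag{6}$$

Let $\theta$ be the coefficient vector of the form $\prod_j(z-\langle w_j,x\rangle)$ in the variables $(z,x)$. It has dimension $N=\binom{d+k}k$, and its $z^k$ entry is $1$. So the main term of (6) equals $\langle\theta,\phi(\tau)\rangle$ for a real vector $\phi(\tau)$, which the learner can compute by residues. When $\delta\ge1/T$, both vectors have norm at most $2^{O_k(L)}$, because $|\hat Q|\ge h^k$ on $\mathcal C$ and $|\tau|\le2^{O(L)}$. Hence $\Lambda\lesssim d^kL$.

Let $\delta$ be the largest power of two below $c\min\{\varepsilon,\Lambda^{-1/2}\}$, for a small constant $c$ depending on $k$. The bias $\gamma\lesssim\delta^2$ in (6) then satisfies $\gamma(1+\sqrt{2\Lambda})\le\delta/2$. Lemma 4.2 gives $\mathrm{dist}(u_j,S)\le h/2$ for every $j$. So Lemma 4.6 applies with every component heavy, and only the means need rounding. The induction in Lemma 4.7 now goes through unchanged.

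The number of abstentions is at most $32I\Lambda^2/\delta^2$, which is within the stated bound. If $\delta<1/T$, that bound exceeds $T$ and we may always abstain. The running time is computed as before. ∎

## 6 Forecasting in Every Round

We finish by converting Theorem 4.1 into guarantees for a learner that cannot abstain.

**Corollary 6.1.** *For fixed $k$, there is a $\mathrm{poly}(d,T,L)$-time algorithm that never abstains and that, with probability $1-\beta$, satisfies*
$$\sum_{t=1}^T\mathrm{TV}(\hat P_t,P_{x_t})^2\le M',\qquad M'=O_k\big(d^{\,2^{O(k)}}L^{O(k)}\big).$$

*Proof.* Let $J=\lceil\log_2T\rceil$. Run Theorem 4.1 with $\varepsilon=2^{-a}$ for $a=1,\dots,J$, each with failure probability $\beta/J$, and let $M$ be a common bound for these copies. Use the most accurate copy that does not abstain, or any forecast if all abstain.

If copy $J$ is used, the error is at most $1/T$. Otherwise there is an $a$ such that copy $a$ abstains and the error is at most $2^{1-a}$. So the sum of squared errors is at most $1+\sum_a4^{1-a}\cdot M4^a=1+4MJ$. ∎

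**Independent Samples.** Suppose the $x_t$ are drawn independently from any distribution on the ball of radius $R$. Freeze the algorithm at the start of a uniformly random round. This gives an efficiently computable map $x\mapsto\hat P_x$ with
$$\mathbb E\,\mathrm{TV}(\hat P_x,P_x)^2\le M'/T+\beta,$$
where the expectation is over the training run and a fresh $x$. Taking $\beta=1/T$, we get expected total variation error $\varepsilon$ from $\mathrm{poly}(d,\log(R/\varepsilon))/\varepsilon^2$ samples.

**Switching Autoregressions.** Taking $x_t=(y_{t-1},\dots,y_{t-d+1},1)$ gives the mixture autoregressive model of [WL00], in which a hidden regime is redrawn at every step. Corollary 6.1 applies up to the first time that $\|x_t\|>R$.

For example, fix the parameters and the initial values, and suppose that the autoregressive coefficients of each regime have absolute sum at most one. This permits unit roots. The running maximum of $|y_t|$ increases at each step by at most the size of the intercept plus that of the noise. So $R=T^{O(1)}$ suffices with high probability, and the cumulative squared error is polylogarithmic in $T$.

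## Appendix A: Improper Learning Is Necessary

We check that the reduction of [YCS14] also applies to learning in total variation.

**Lemma A.1.** *Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm running in time $\mathrm{poly}(d,1/\varepsilon,\log R)$ can, for every covariate distribution and every mixture of two linear regressions, output with probability $2/3$ a mixture of two linear regressions with $\mathbb E_x\mathrm{TV}(\hat P_x,P_x)\le\varepsilon$.*

*Proof.* Let $a\in\mathbb Z_{>0}^d$ with $d\ge2$ be an instance of Partition, and put $\sigma=1/(20\|a\|_1)$. Draw $x$ uniformly from $\{e_1,\dots,e_d,a\}$. If $x=e_i$, draw $y$ from $\frac12\mathcal N(1,\sigma^2)+\frac12\mathcal N(-1,\sigma^2)$. If $x=a$, draw $y$ from $\mathcal N(0,\sigma^2)$.

If some $s\in\{\pm1\}^d$ has $\langle s,a\rangle=0$, this is the balanced mixture with regressors $\pm s$, and $\log R$ is polynomial in the size of the instance. Run the learner with $\varepsilon=0.01/(d+1)$. When it succeeds, its error is at most $0.01$ at each of the $d+1$ covariates.

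Let $w$ be the regressor of its heavier component. At each covariate, this component puts mass at least $0.96$ within $3\sigma$ of the true means. At $x=a$ this forces its width to be at most $3\sigma$. So at each covariate its mean is within $6\sigma$ of a true mean.

Thus each $w_i$ is within $6\sigma$ of $\pm1$, and $|\langle w,a\rangle|\le6\sigma$. It follows that $|\langle\mathrm{sign}(w),a\rangle|\le6\sigma(\|a\|_1+1)<1$. This inner product is an integer, so $\mathrm{sign}(w)$ solves the instance. ∎
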